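# CANONICAL DUAL FRAMES AND THE TERMINAL STATE IN SIGMA-DELTA QUANTIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate canonical reconstruction from Sigma-Delta ($\Sigma\Delta$) quantized harmonic frame coefficients can be if the frame size $N$ may depend on the signal. Let the dimension $d$ be even, and let the scheme be stable, of order $r\ge4$, and started from the zero state. If $\sum N^5\psi(N)^2<\infty$, then for almost every signal the error exceeds $\psi(N)$ for all large $N$. We prove the converse, with $\psi$ nonincreasing, for a class of *closing* schemes. This class contains the standard multi-bit scheme and a clocked one-bit scheme with small input range. For these schemes the best order is therefore three for almost every signal, whatever $r$ and $d$ are. For closing schemes and $3\le\tau\le r$ we also compute the Hausdorff dimension of the set of signals with error $O(N^{-\tau})$ along a subsequence; for the roots-of-unity frames it is $6/\tau$. Finally, in every dimension $d\ge2$ we construct unit-norm tight frames for which closing schemes and the canonical dual give error $O(N^{-r})$ for all admissible signals and all large $N$ divisible by a fixed integer.

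*Key words and phrases.* Sigma-Delta quantization, finite frames, metric Diophantine approximation.

## 1. Introduction

A unit-norm tight frame $\{e_n\}_{n=1}^N$ for $\mathbb R^d$ expands each signal as $x=\frac dN\sum_n\langle x,e_n\rangle e_n$. Once the coefficients have been replaced by quantized values $q_n$, the simplest decoder is the *canonical reconstruction*
$$\widetilde x_N=\frac dN\sum_{n=1}^Nq_ne_n. \tag{1.1}$$
If the $q_n$ come from a stable $r$th order $\Sigma\Delta$ scheme and the frame varies smoothly, the error consists of a term of order $N^{-r}$ and of boundary terms, which depend on the state in which the scheme stops.

Lammers, Powell and Yılmaz [16, Theorem 6.2] showed that the boundary terms are a real obstruction. For the roots-of-unity frames, one-bit schemes of order $r\ge3$, and almost every $x$, the averages over $N$ of $N^2\|x-\widetilde x_N\|$ stay bounded away from zero. They noted that this leaves room for better accuracy along subsequences that depend on $x$, and then turned to alternative dual frames.

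Our question is what happens along those subsequences. *How small can the boundary terms be, for which signals, and for how many frame sizes?* An encoder that selects $N$ needs no side information, since the decoder sees the length of the code.

For harmonic frames in even dimension, no stable scheme of order $r\ge4$ has order greater than three along a subsequence, except on a null set of signals. Order three is attained by the closing schemes of Definition 2.3, which include the standard multi-bit scheme. For these, when $r\ge4$,
$$\min_{M\le N\le2M}\|x-\widetilde x_N\|=M^{-3+o(1)}\quad\text{for almost every }x. \tag{1.2}$$
For the same schemes and $3\le\tau\le r$, the signals with error $O(N^{-\tau})$ along a subsequence form a set of Hausdorff dimension
$$d-\frac{\sigma(\tau)-1}{\tau},\qquad\text{where}\quad\sigma(\tau)=\sum_{j=2}^{d+1}\max(\tau-j,0). \tag{1.3}$$
For integers $\tau\le d+2$ this equals $d-(\tau-3)/2$, so each further order costs half a dimension.

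The obstruction comes from the moments $\sum_nn^je_n$ of the frame, and it can be removed without giving up unit norms. After the harmonic frame is suitably reordered and each vector is moved by $O(1/N)$, closing schemes attain the full order $N^{-r}$ with (1.1). This holds for every admissible signal, provided $N$ is large and divisible by a fixed integer.

**Overview.** Section 2 fixes definitions and describes the terminal state. Section 3 proves the restrictions that hold for all stable schemes. Sections 4 and 5 show that they are sharp for closing schemes, in measure and in dimension. Section 6 constructs the unit-norm tight frames without boundary terms. The Appendix gives a one-bit closing scheme of every order.

## 2. Finite frames and $\Sigma\Delta$ quantization

We fix $r\ge3$. Lebesgue measure is denoted by $|\cdot|$, and $\mathbf e(t)=e^{2\pi it}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$, $r$, the scheme and other fixed parameters, but never on a frame size or on a ball under consideration. Frame sizes are assumed to be sufficiently large.

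**Example 2.1** (Harmonic frames). For even $d$ let
$$h(t)=\sqrt{2/d}\,[\cos2\pi t,\ \sin2\pi t,\ \cos4\pi t,\ \sin4\pi t,\ \dots,\ \cos\pi dt,\ \sin\pi dt]^T.$$
For $N>d$ the vectors $h(n/N)$, $1\le n\le N$, form a unit-norm tight frame with sum zero. The case $d=2$ gives the roots-of-unity frames.

We normalize the quantization step to $1$. An input $x_1,\dots,x_N\in\mathbb R$ and an output $q_1,\dots,q_N\in\mathbb Z+\frac12$ determine state variables by
$$u_n^0=x_n-q_n,\qquad u_n^j=u_{n-1}^j+u_n^{j-1},\qquad u_0^j=0\qquad(1\le j\le r). \tag{2.1}$$
We call $u_N=(u_N^1,\dots,u_N^r)$ the *terminal state*.

**Definition 2.2.** A *stable $r$th order scheme* with range $R>0$ is any rule that assigns an output to each finite input with $|x_n|<R$, in such a way that all $|u_n^j|$ are bounded by one constant.

We apply such schemes to $x_n=\langle x,e_n\rangle$, where $x$ lies in the set $\Omega=\{x\in\mathbb R^d:\|x\|<R\}$ of admissible signals.

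**Definition 2.3.** A stable scheme is *closing* if there are a multiple $P$ of $2^r$ and a number $0<\eta\le1/8$ such that, whenever $P\mid N$,
$$\|u_N-p\|_\infty>\eta\qquad\text{for all }p\in\mathbb Z^r\setminus\{0\}.$$

**Example 2.4** (The standard multi-bit scheme [13], [16, Example 5.2]). Let $q_n$ be a point of $\mathbb Z+\frac12$ nearest to $x_n+u_{n-1}^1+\dots+u_{n-1}^r$. Then $|u_n^r|\le1/2$. Hence $|u_n^j|\le2^{r-j-1}$, and only finitely many levels are used.

This scheme is closing with $P=2^r$ and $\eta=2^{-r-1}$. Indeed,
$$u_{N-i}^r=\sum_{l=0}^i(-1)^l\binom il u_N^{r-l}\qquad(0\le i<r).$$
So $\|Zu_N\|_\infty\le1/2$ for an invertible integer matrix $Z$ whose absolute row sums are at most $2^{r-1}$. If $\|u_N-p\|_\infty\le\eta$, then $\|Zp\|_\infty\le3/4$, and thus $p=0$.

For a sequence $y_1,\dots,y_N$ define the moments
$$m_j(y)=\sum_{n=1}^N\binom{N-n+j-1}{j-1}y_n\qquad(j\ge1),$$
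and let $S_N^j\in\mathbb R^d$ be the $j$th moment of the sequence of frame vectors. As in [16], we write $\Delta e_n=e_n-e_{n+1}$.

**Lemma 2.5.** *Let $e_n=\gamma(n/N)$, $1\le n\le N$, be a unit-norm tight frame, where $\gamma:\mathbb R\to\mathbb R^d$ is smooth, and define $e_n$ for $n>N$ by the same formula. For a stable scheme and $x\in\Omega$ the following hold.*

(a) *With $v_{j,N}=dN^{j-1}\Delta^{j-1}e_{N+1}$,*
$$x-\widetilde x_N=\sum_{j=1}^rN^{-j}u_N^jv_{j,N}+O\big(N^{-r}\|\gamma^{(r)}\|_\infty\big). \tag{2.2}$$

(b) *$u_N^j-\langle x,S_N^j\rangle\in\frac12\mathbb Z$ for $1\le j\le r$.*

(c) *Suppose that the scheme is closing and $P\mid N$. If $\langle x,S_N^j\rangle\equiv w_j\pmod 1$ and $|w_j|\le\eta$ for all $1\le j\le r$, then $u_N=(w_1,\dots,w_r)$.*

*Proof.* For any sequence $g_n$, summation by parts gives
$$\sum_{n=1}^Nu_n^{j-1}g_n=u_N^jg_{N+1}+\sum_{n=1}^Nu_n^j\Delta g_n.$$
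Applying this $r$ times to $x-\widetilde x_N=\frac dN\sum_nu_n^0e_n$ proves (a).

Solving (2.1) gives $u_N^j=\langle x,S_N^j\rangle-m_j(q)$, and $m_j(q)\equiv\frac12\binom{N+j-1}{j}\pmod1$. This proves (b). If $2^r\mid N$, then $\binom{N+j-1}{j}=\frac Nj\binom{N+j-1}{j-1}$ is even for $j\le r$. In (c) we therefore have $u_N-w\in\mathbb Z^r$, and Definition 2.3 applies. □

The idea of reducing the first two state variables modulo the alphabet comes from [1, 2, 16]. We shall use all $r$ of them together.

## 3. Limits on canonical reconstruction for stable schemes

In Sections 3–5, $d$ is even and $e_n=h(n/N)$. Thus $S_N^1=0$. Put $s_{j,N}=N^{-j}S_N^j$. For each fixed $j$ we have $v_{j,N}=v_j+O(1/N)$ and $s_{j,N}=s_j+O(1/N)$, where
$$v_j=(-1)^{j-1}d\,h^{(j-1)}(1),\qquad s_j=\int_0^1\frac{(1-t)^{j-1}}{(j-1)!}\,h(t)\,dt.$$

**Lemma 3.1.** *For every $k\ge d+1$ the matrix $A_k=\sum_{j=2}^kv_js_j^T$ is invertible. In particular, $v_2,\dots,v_{d+1}$ and $s_2,\dots,s_{d+1}$ are bases of $\mathbb R^d$.*

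*Proof.* Let $z=2\pi i$ and $\Lambda=\{\pm1,\dots,\pm d/2\}$. There is a unitary matrix $U$ with $Uh(t)=d^{-1/2}(e^{\lambda zt})_{\lambda\in\Lambda}$. By Taylor's formula and $e^z=1$,
$$(Uv_j)_\lambda=\sqrt d\,(-\lambda z)^{j-1},\qquad(Us_j)_\nu=-\frac1{\sqrt d}\sum_{l=1}^{j-1}\frac{(\nu z)^{l-j}}{l!}.$$
Hence
$$(UA_kU^T)_{\lambda\nu}=-\sum_{a=1}^{k-1}\Big(-\frac\lambda\nu\Big)^a\sum_{l=1}^a\frac{(\nu z)^{l-1}}{l!}.$$
The determinant of this matrix is a polynomial in $z$ with rational coefficients. Since $2\pi i$ is transcendental, it suffices to show that the polynomial does not vanish at $z=0$.

At $z=0$ the matrix preserves the even vectors and the odd vectors on $\Lambda$. On these two subspaces it acts, up to a factor $\pm2$, by
$$\Big[\sum_a\lambda^a\nu^{-a}\Big]_{1\le\lambda,\nu\le d/2},$$
where $a$ runs over the even, respectively odd, integers in $[1,k-1]$. There are at least $d/2$ such $a$. By the Cauchy–Binet formula, the determinant is the sum of $\det[\lambda^a]\det[\nu^{-a}]$ over all choices of $d/2$ exponents. A generalized Vandermonde determinant with increasing positive nodes and increasing exponents is positive. So all these products are nonzero and have the same sign. □

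Fix $K\ge1$. For $N^{-r}\le\psi\le N^{-2}$, let $\mathcal R_N(\psi)$ be the set of $x\in\mathbb R^d$ for which there are $p_2,\dots,p_r\in\frac12\mathbb Z$ such that the numbers $w_j=\langle x,S_N^j\rangle-p_j$ satisfy
$$|w_j|\le K\quad(2\le j\le r),\qquad\Big\|\sum_{j=2}^rN^{-j}w_jv_{j,N}\Big\|\le K\psi.$$
Put $\mu_N(\psi)=\prod_{j=2}^{d+1}\min(1,N^j\psi)$, so that $\mu_N(N^{-\tau})=N^{-\sigma(\tau)}$.

**Lemma 3.2.** *If $B$ is a ball of radius $t\ge\psi$, then $\mathcal R_N(\psi)\cap B$ can be covered by*
$$O\Big(\prod_{j=2}^{d+1}\frac{\max(t,N^{-j})}{\max(\psi,N^{-j})}\Big) \tag{3.1}$$
*balls of radius $\psi$. Consequently,*
$$|\mathcal R_N(\psi)\cap B|\lesssim\mu_N(\psi)\prod_{j=2}^{d+1}\max(t,N^{-j}). \tag{3.2}$$

*Proof.* Let $k$ be the largest integer with $N^{-k}\ge\psi$, so $2\le k\le r$. For $x\in\mathcal R_N(\psi)$ and $2\le i\le k$, discarding the terms with $j>i$ gives
$$\Big\|\sum_{j=2}^i\big(\langle x,s_{j,N}\rangle-N^{-j}p_j\big)v_{j,N}\Big\|\lesssim\max(\psi,N^{-i-1}). \tag{3.3}$$

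*Case 1: $k\le d+1$.* By Lemma 3.1, the numbers $y_j=\langle x,s_{j,N}\rangle$, $2\le j\le d+1$, are coordinates on $\mathbb R^d$ with uniformly bounded distortion. On $B$, each ranges over an interval of length $O(t)$.

Take $i=k$ in (3.3). Since $v_2,\dots,v_k$ are independent, $y_j$ lies within $O(\psi)$ of $\frac12N^{-j}\mathbb Z$ for $j\le k$. So $y_j$ is confined to $O(\max(1,tN^j))$ intervals of length $\psi$ if $j\le k$, and to $O(t/\psi)$ such intervals if $j>k$. This gives (3.1).

*Case 2: $k>d+1$.* Apply Case 1 with $N^{-d-1}$ in place of $\psi$ and $\max(t,N^{-d-1})$ in place of $t$. This covers the set by balls of radius $N^{-d-1}$ whose number is bounded by (3.1).

Now let $d+1\le i\le k$. On a ball of radius $N^{-i}$, the tuple $(p_2,\dots,p_i)$ can take only $O(1)$ values. The matrix acting on $x$ in (3.3) converges to the invertible matrix $A_i$. So each tuple confines $x$ to $O(1)$ balls of radius $\max(\psi,N^{-i-1})$. Taking $i=d+1,\dots,k$ in turn reduces the radius to $\psi$ at the cost of a bounded factor. □

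For $3\le\tau\le r$ define
$$W_\tau=\Big\{x\in\Omega:\ \liminf_{N\to\infty}N^\tau\|x-\widetilde x_N\|<\infty\Big\}.$$

**Theorem 3.3.** *Consider the harmonic frames in even dimension $d$ and any stable $r$th order scheme.*

(a) *If $r\ge4$, $\psi>0$ and $\sum_NN^5\psi(N)^2<\infty$, then for almost every $x\in\Omega$ one has $\|x-\widetilde x_N\|>\psi(N)$ for all large $N$.*

(b) *If $3\le\tau\le r$, then $\dim_HW_\tau\le d-(\sigma(\tau)-1)/\tau$.*

*Proof.* Suppose that $\|x-\widetilde x_N\|\le C\psi$ with $N^{-r}\le\psi\le N^{-2}$. Since $\|v_{1,N}\|=d$, (2.2) gives $u_N^1=O(1/N)$. But $u_N^1\in\frac12\mathbb Z$, so $u_N^1=0$. Lemma 2.5 now shows that $x\in\mathcal R_N(\psi)$, with $K$ independent of $N$ and $x$.

For (a), replace $\psi(N)$ by $\max(\psi(N),N^{-4})$. The series still converges, so $\psi(N)\le N^{-2}$ eventually. By (3.2), $|\mathcal R_N(\psi(N))\cap\Omega|\lesssim N^5\psi(N)^2$, and the Borel–Cantelli lemma applies.

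For (b), $\mathcal R_N(N^{-\tau})\cap\Omega$ is covered by $O(N^{\tau d-\sigma(\tau)})$ balls of radius $N^{-\tau}$. The series $\sum_NN^{\tau d-\sigma(\tau)-\tau s}$ converges for $s>d-(\sigma(\tau)-1)/\tau$. This bounds the dimension of the limsup set for each $K$, and we take the union over $K\in\mathbb N$. □

The restriction to even $d$ is needed for (1.2). In odd dimension the harmonic frame has a constant coordinate, and that coordinate of $\widetilde x_N$ lies in $\frac{\sqrt d}{2N}\mathbb Z$. The Borel–Cantelli lemma then excludes every order above two for almost every $x$.

## 4. Third order accuracy for almost every signal

We use the second moment method of metric number theory; see [12]. The main task is to show that terminal states belonging to different frame sizes are nearly independent. Let
$$Y_N(\epsilon)=\{x\in\mathbb R^d:\ \operatorname{dist}(\langle x,S_N^2\rangle,\mathbb Z)\le\epsilon\}.$$

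**Lemma 4.1.** *Let $N<N'$ and $\ell=\min(N,N'-N)$. Then $\|aS_N^2+a'S_{N'}^2\|\gtrsim\ell\,\|(a,a')\|$ for all real $a,a'$. For every ball $B$ of radius $t$,*
$$|Y_N(\epsilon)\cap Y_{N'}(\epsilon')\cap B|\lesssim\epsilon\epsilon'\,t^{d-2}(t+1/\ell)^2. \tag{4.1}$$

*Proof.* For $\omega=\mathbf e(1/N)$ we have $\sum_{n=1}^Nn\omega^n=N\omega/(\omega-1)$. So the first two coordinates of $S_N^2$ are
$$\sqrt{2/d}\,\Big(-\frac N2,\ \frac N2\cot\frac\pi N\Big), \tag{4.2}$$
as in [16, (6.11)]. The derivative of $\cot(\pi/N)$ with respect to $N$ is at least $1/\pi$. The $2\times2$ matrix formed from (4.2) for $N$ and $N'$ therefore has determinant $\gtrsim NN'(N'-N)$ in modulus, and norm $O(N'^2)$. Its least singular value is $\gtrsim N(N'-N)/N'\ge\ell/2$. This proves the first claim.

In the plane spanned by $S_N^2$ and $S_{N'}^2$, consider the map $x\mapsto(\langle x,S_N^2\rangle,\langle x,S_{N'}^2\rangle)$. The preimages of the unit squares tile the plane by parallelograms of diameter $O(1/\ell)$. The two conditions hold on a proportion at most $4\epsilon\epsilon'$ of each tile. Counting the tiles that meet the projection of $B$ gives (4.1). □

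Let $\kappa=1/(2r+4)$. Let $\Xi_N$ consist of the vectors $\sum_{j=2}^ra_jS_N^j$ with integers $a_j$, not all zero, such that
$$|a_2|\le N^{1+\kappa},\qquad|a_j|\le N^\kappa\quad(3\le j\le r).$$
Call $N<N'$ *linked* if $\|\xi-\xi'\|\le1$ for some $\xi\in\Xi_N$ and $\xi'\in\Xi_{N'}$.

**Lemma 4.2.** *For large $N$, every $\xi\in\Xi_N$ has $\|\xi\|>1$, and*
$$\sum_{N'>N\ \mathrm{linked\ to}\ N}\frac1{N'}\lesssim N^{-1/2}.$$

*Proof.* Let $c_j$ be the first coordinate of $s_j$. The identity
$$\int_0^1g(t)\cos2\pi t\,dt=\frac1{4\pi^2}\int_0^1g''(t)(1-\cos2\pi t)\,dt$$
shows that $c_j>0$ for $j\ge3$. Given $\xi\in\Xi_N$, let $\xi_1$ be its first coordinate and let $j$ be the largest index with $a_j\ne0$. By (4.2),
$$\begin{aligned}
j=2:&\qquad|\xi_1|\asymp|a_2|N,&&\|\xi\|\asymp|a_2|N^2,\\
j\ge3:&\qquad\xi_1=c_ja_jN^j\big(1+O(N^{\kappa-1})\big),&&\|\xi\|\lesssim N^{j+\kappa}.
\end{aligned}$$
This proves the first claim.

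Now suppose that $\|\xi-\xi'\|\le1$, and let $j'$ be the index belonging to $\xi'$. If $j=j'=2$, Lemma 4.1 gives $N'-N=O(1)$, and these $N'$ contribute $O(1/N)$. If $j=2<j'$, then $N'^3\lesssim N^{2+\kappa}$, which is impossible. If $j'=2<j$, then $N^j\lesssim|\xi_1'|\lesssim\|\xi'\|/N'\lesssim N^{j+\kappa-1}$, which is also impossible.

If $j,j'\ge3$, then
$$c_{j'}|a'_{j'}|N'^{j'}=c_j|a_j|N^j\big(1+O(N^{\kappa-1})\big).$$
In particular $N'\le N^r$, so $|a'_{j'}|\le N^{r\kappa}$. There are thus $O(N^{(r+1)\kappa})$ choices of $(j,j',a_j,a'_{j'})$. Each determines $N'$ up to a factor $1+O(N^{\kappa-1})$, and so contributes $O(N^{\kappa-1})$ to the sum. The total is $O(N^{(r+2)\kappa-1})=O(N^{-1/2})$. □

**Lemma 4.3.** *For each closing scheme there is a constant $C_1$ with the following property. Let $M$ be large, let $I\subset[M,\infty)$ be a finite nonempty set of multiples of $P$, and let $N^{-\kappa/2}\le\theta_N\le M^{1/4}$ for $N\in I$. Put*
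$$\Sigma=\sum_{N\in I}\frac{\theta_N\min(1,\theta_N)}N.$$
*Then every $x\in\Omega$ outside a set of measure $O(1/\Sigma)$ satisfies, for some $N\in I$,*
$$\|x-\widetilde x_N\|\le C_1(\theta_NN^{-3}+N^{-r}). \tag{4.3}$$

*Proof.* We may assume $\Sigma\ge1$. Fix a smooth function $0\le\phi\le1$ supported in $(-1,1)$ with $\int\phi=1$. For $N\in I$ set $\epsilon_2=\theta_N/N$, $\epsilon_3=\eta\min(1,\theta_N)$, and $\epsilon_j=\eta$ for $j\ge4$. Define
$$f_N(x)=\prod_{j=2}^r\sum_{p\in\mathbb Z}\phi\Big(\frac{\langle x,S_N^j\rangle-p}{\epsilon_j}\Big),\qquad b_N=\prod_{j=2}^r\epsilon_j.$$
Then $0\le f_N\le1$, $b_N\gtrsim N^{-1-\kappa}$ and $\sum_Ib_N\asymp\Sigma$. If $x\in\Omega$ and $f_N(x)>0$, Lemma 2.5(c) gives $u_N^1=0$ and $|u_N^j|\le\epsilon_j$ for $j\ge2$. Then (2.2) gives (4.3).

Expand each factor of $f_N$ in a Fourier series. The cutoffs defining $\Xi_N$ are $\gtrsim N^{\kappa/2}/\epsilon_j$, and $\widehat\phi$ decays rapidly. Hence, uniformly on $\mathbb R^d$,
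$$f_N-b_N=t_N+O(N^{-2}),$$
where $t_N$ is a trigonometric polynomial with frequencies in $\Xi_N=-\Xi_N$.

Choose a Schwartz function $\chi\ge1_\Omega$ whose Fourier transform is supported in the unit ball. Lemma 4.2 gives $\int t_N\chi=0$, so $\int f_N\chi\lesssim b_N$. It follows that $|f_N-b_N|$, $(f_N-b_N)^2$ and $|t_N|$ all have integral $O(b_N)$ against $\chi$.

If $N<N'$ are not linked, then $\int t_Nt_{N'}\chi=0$, and so
$$\Big|\int(f_N-b_N)(f_{N'}-b_{N'})\chi\Big|\lesssim b_NN'^{-2}+b_{N'}N^{-2}.$$
These terms sum to $O(\Sigma)$. For linked pairs, we apply (4.1) on unit balls and use the decay of $\chi$ to get
$$\int(f_N-b_N)(f_{N'}-b_{N'})\chi\le\int(f_Nf_{N'}+b_Nb_{N'})\chi\lesssim\frac{M^{1/2}}{NN'}.$$
By Lemma 4.2 these bounds sum to $O(M^{1/2}\sum_{N\ge M}N^{-3/2})=O(1)$. Altogether,
$$\int\Big(\sum_{N\in I}(f_N-b_N)\Big)^2\chi\lesssim\Sigma.$$
By Chebyshev's inequality, the subset of $\Omega$ on which all $f_N$ vanish has measure $O(1/\Sigma)$. □

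**Theorem 4.4.** *Consider the harmonic frames in even dimension $d$ and a closing scheme of order $r\ge3$.*

(a) *The set $W_3$ has full measure in $\Omega$. Moreover, for almost every $x\in\Omega$ and all large $M$,*
$$\min_{M\le N\le2M}\|x-\widetilde x_N\|\lesssim\frac{(\log M)^2}{M^3}.$$

(b) *Let $r\ge4$, and let $\psi$ be positive and nonincreasing. The set of $x\in\Omega$ with $\|x-\widetilde x_N\|\le\psi(N)$ for infinitely many $N$ has measure zero if $\sum_NN^5\psi(N)^2$ converges, and full measure if it diverges.*

*Proof.* (a) Apply Lemma 4.3 with $\theta_N=1$ and let $I$ increase to the set of all multiples of $P$ beyond $M$. Then $\Sigma\to\infty$. Since $M$ is arbitrary, $W_3$ has full measure.

Next, apply the lemma to the multiples of $P$ in $[(4/3)^k,(4/3)^{k+1}]$, with $\theta_N=k^2$. The exceptional sets have measure $O(k^{-2})$, so almost every $x$ lies in only finitely many of them. Every interval $[M,2M]$ contains one of these windows.

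(b) Convergence is covered by Theorem 3.3. Suppose that the series diverges, and put $\psi_1(N)=\min(N^{-3},\psi(N)/(2C_1))$. Then $\sum N^5\psi_1(N)^2$ also diverges. This is clear if $\psi_1=\psi/(2C_1)$ eventually. Otherwise $\psi_1(N)=N^{-3}$ infinitely often, and by monotonicity each corresponding block $[N/2,N]$ contributes $\gtrsim1$.

Let $\theta_N=N^3\psi_1(N)\le1$. By monotonicity again, $\sum_{P\mid N}\theta_N^2/N=\infty$. The terms with $\theta_N<N^{-\kappa/2}$ have finite sum and may be discarded. For the remaining $N$, (4.3) implies $\|x-\widetilde x_N\|\le\psi(N)$, because $r\ge4$. We conclude from Lemma 4.3 as in (a). □

Theorems 3.3(a) and 4.4(a) together give (1.2). Part (b) locates the threshold more finely. For almost every $x$, the error is at most $N^{-3}(\log N)^{-1/2}$ infinitely often, but for each $\epsilon>0$ it is at most $N^{-3}(\log N)^{-1/2-\epsilon}$ only finitely often.

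For comparison, order two for even $N$ was proved in [2]. Graf, Krahmer and Krause-Solberg [10] address the boundary terms on the circle by adding a constant to the input. Their estimates also stop at order two, and they report that a third order variant needs further assumptions on the outputs. Theorem 4.4 changes neither the input nor the decoder.

## 5. Signals with higher approximation order

Let $\mathcal H_\infty^s$ denote Hausdorff content. We need the following extension of the mass transference principle of Beresnevich and Velani [3].

**Theorem 5.1** (Koivusalo and Rams [14, Corollary 3.4]). *Let $B_i\subset[0,1]^d$ be balls such that $\limsup B_i$ has full measure, and let $0<s<d$. If $E_i\subset B_i$ are open sets with $\mathcal H_\infty^s(E_i)\ge|B_i|$, then $\dim_H\limsup E_i\ge s$.*

For large $\tau$, boundary terms of different orders must cancel one another. We use positive definiteness to find enough signals near the origin for which this happens.

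**Theorem 5.2.** *Consider the harmonic frames in even dimension $d$ and a closing scheme of order $r$. For $3\le\tau\le r$,*
$$\dim_HW_\tau=d-\frac{\sigma(\tau)-1}\tau.$$

*Proof.* Denote the right side by $s$. By Theorems 3.3 and 4.4, it remains to prove $\dim_HW_\tau\ge s$ for $\tau>3$. Write $\psi=N^{-\tau}$, $\rho=N^{-3}$ and $\mu_N=N^{-\sigma(\tau)}$. All frame sizes in this proof are multiples of $P$.

**I. The good sets.** Consider the open symmetric convex set
$$\mathcal K_N=\Big\{(w_2,\dots,w_r):\ \|w\|_\infty<\eta,\ \Big\|\sum_{j=2}^rN^{-j}w_jv_{j,N}\Big\|<\psi\Big\}.$$
On $\mathcal K_N$ we have $|w_2|\lesssim1/N$.

We claim that $|\mathcal K_N|\gtrsim\mu_N$. If $r\le d+1$, then $\mathcal K_N$ contains the box $|w_j|<c\min(1,N^{j-\tau})$ for a small constant $c$, which suffices. If $r>d+1$, fix any $|w_j|<\eta$ for $j>d+1$. By Lemma 3.1, the sum vanishes for a unique $(w_2,\dots,w_{d+1})$, which has size $O(1/N)$. These $d$ coordinates may then be varied by $c\min(1,N^{j-\tau})$, and Fubini's theorem gives the claim.

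For $\lambda\in\{\frac12,1\}$ define the open sets
$$G_N(\lambda)=\big\{x\in\mathbb R^d:\ (\langle x,S_N^j\rangle)_{j=2}^r\in\lambda\mathcal K_N+\mathbb Z^{r-1}\big\}.$$
Then $G_N(\frac12)+G_N(\frac12)\subset G_N(1)\subset\mathcal R_N(\psi)$. By Lemma 2.5,
$$\Omega\cap\limsup G_N(1)\subset W_\tau. \tag{5.1}$$
By (3.2), for every $y\in\mathbb R^d$,
$$|G_N(1)\cap B(y,\rho)|\lesssim N\mu_N\rho^d. \tag{5.2}$$

Let $\mathcal K'=\frac14\mathcal K_N$ and $F_N=|\mathcal K'|^{-1}1_{\mathcal K'}*1_{\mathcal K'}$. Periodizing $F_N$ and evaluating at $(\langle x,S_N^j\rangle)_j$ gives
$$f_N(x)=\sum_{a\in\mathbb Z^{r-1}}\widehat F_N(a)\,\mathbf e(\langle x,\xi_a\rangle),\qquad\xi_a=\sum_{j=2}^ra_jS_N^j.$$
Here $0\le f_N\le1_{G_N(1/2)}$, $\widehat F_N\ge0$ and $\widehat F_N(0)=|\mathcal K'|\gtrsim\mu_N$. The series converges absolutely, being the Fourier series of a continuous function with nonnegative coefficients.

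Fix a nonzero continuous function $0\le\varphi\le1_{B(0,1)}$ with $\widehat\varphi\ge0$. Then
$$|G_N(\tfrac12)\cap B(0,\rho)|\ge\int f_N(x)\varphi(x/\rho)\,dx=\rho^d\sum_a\widehat F_N(a)\widehat\varphi(\rho\xi_a)\gtrsim N\mu_N\rho^d. \tag{5.3}$$
For the last step, keep only $a=(a_2,0,\dots,0)$ with $|a_2|\le cN$ and $c$ small. For these, $\widehat F_N(a)\gtrsim\mu_N$ because $|w_2|\lesssim1/N$ on $\mathcal K_N$, and $\widehat\varphi(\rho\xi_a)\gtrsim1$ because $\rho\|\xi_a\|\lesssim c$.

**II. A limsup set of full measure.** Let $X_N$ be a maximal $\rho$-separated subset of $G_N(\frac12)$, and let $D_N=\bigcup_{y\in X_N}B(y,\rho)$. Then $G_N(\frac12)\subset D_N\subset Y_N(C/N)$ for a constant $C$.

Let $B$ be a ball, and let $\frac12B$ be the concentric ball of half the radius. Count the balls $B(y,\rho)$ that meet $\frac12B$, using (5.2) and the disjointness of the balls $B(y,\rho/2)$. For $N$ large in terms of $B$, this gives
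$$|D_N\cap B|\gtrsim\frac1{N\mu_N}\int_{\frac12B}f_N. \tag{5.4}$$

Put
$$g_M=\sum_{M<N\le2M}\frac{f_N}{N\mu_N}.$$
By (3.2), $\limsup_M\int_Bg_M\lesssim|B|$ for every ball $B$. So along a subsequence the measures $g_M\,dx$ converge vaguely to $g\,dx$, with $g\in L^\infty$.

The terms with $a=0$ contribute at least a fixed $c_0>0$ to $g_M$. Hence $g_M-c_0$ is positive definite. Passing to the limit, $g-c_0$ is of positive type: its integral against the autocorrelation of any compactly supported continuous function is nonnegative. A bounded function of positive type agrees almost everywhere with a continuous positive definite function [9, Section 3.3]. We may therefore take $g$ continuous, with $g(0)\ge c_0$. Choose an open cube $Q\subset\Omega$ about $0$ on which $g>c_0/2$.

Let $B\subset Q$ be a ball of radius $t$. For large $M$ in the subsequence, (5.4) gives
$$\Sigma_B:=\sum_{M<N\le2M}|D_N\cap B|\gtrsim|B|,$$
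while (4.1) gives
$$\sum_{M<N<N'\le2M}|D_N\cap D_{N'}\cap B|\lesssim t^d+\frac{t^{d-2}}M\lesssim|B|.$$
By the Cauchy–Schwarz inequality, the union of these $D_N$ meets $B$ in measure at least $\Sigma_B^2/(\Sigma_B+O(|B|))\gtrsim|B|$. Hence $|B\cap\limsup D_N|\gtrsim|B|$ for every ball $B\subset Q$. By the Lebesgue density theorem, $\limsup D_N$ has full measure in $Q$.

**III. Hausdorff content.** For $y\in X_N$ let $E=G_N(1)\cap B(y,\rho)$. This open set contains the translate by $y$ of the set in (5.3), so $|E|\gtrsim N\mu_N\rho^d$. We claim that every ball $B$ of radius $t$ satisfies
$$|E\cap B|\lesssim N\mu_N\,t^s. \tag{5.5}$$

For $t\ge\rho$ this follows from (5.2). For $t\le\psi$ it follows from $t^d\le t^s\psi^{d-s}=N\mu_Nt^s$. For $t=N^{-\alpha}$ with $3\le\alpha\le\tau$, (3.2) gives $|E\cap B|\lesssim\mu_Nt^dN^{\sigma(\alpha)}$. The function $(\sigma(\alpha)-1)/\alpha$ is increasing, so $\sigma(\alpha)\le1+\alpha(d-s)$. This proves (5.5).

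It follows that $\mathcal H_\infty^s(E)\gtrsim\rho^d$. For $0<s'<s$ we then have $\mathcal H_\infty^{s'}(E)\gtrsim\rho^{d+s'-s}$, which exceeds any fixed multiple of $\rho^d$ for large $N$. Rescale $Q$ to the unit cube and apply Theorem 5.1 to those balls $B(y,\rho)$ that lie in $Q$; there are finitely many for each $N$. By (5.1), $\dim_HW_\tau\ge s'$. Now let $s'\uparrow s$. □

## 6. Unit-norm tight frames without boundary terms

By Lemma 2.5(c), a closing scheme stops in the zero state for every signal if $S_N^1=\dots=S_N^r=0$ and $P\mid N$. We arrange this by running through a closed curve several times at varying speed. The next lemma is a discrete relative of the smooth Hobby–Rice theorem of Lazarev and Lieb [17], with added control on the distribution of the sample points.

**Lemma 6.1.** *Fix $D\in\mathbb N$. For all large $N$ there is a smooth function $\beta_N:\mathbb R\to\mathbb R$, whose derivatives of orders $1,\dots,r$ are bounded independently of $N$, such that*
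$$\sum_{n=1}^Nn^j\,\mathbf e\big(l\beta_N(n/N)\big)=0\qquad(0\le j<r,\ 1\le|l|\le D). \tag{6.1}$$
*Moreover, there is a permutation $p$ of $\{1,\dots,N\}$ with $\beta_N(n/N)\equiv p(n)/N+O(1/N)\pmod1$.*

*Proof.* The $1$-periodic trigonometric polynomials that vanish at $0$ are dense in $L^2[0,1]$. They therefore contain an $r$-dimensional complex subspace $V$ such that
$$\Phi:V^D\to\mathbb C^{rD},\qquad\Phi(a)=\Big(\int_0^1y^ja_l(y)\,dy\Big)_{0\le j<r,\ 1\le l\le D},$$
is an isomorphism. Let $\mathcal B=\{a\in V^D:\sum_l\|a_l\|_\infty\le1/8\}$. For $a\in\mathcal B$ and a large integer $L$, exceeding all degrees in $V$, put
$$T_a(y)=y+\frac1L\operatorname{Re}\sum_{l=1}^D\frac{i\,a_l(y)}{\pi l}\,\mathbf e(-lLy).$$
Then $T_a(0)=0$, $T_a(y+1)=T_a(y)+1$, and
$$T_a'(y)=1+2\operatorname{Re}\sum_{l=1}^Da_l(y)\mathbf e(-lLy)+O(1/L)\ge\tfrac12.$$
Let $\beta_a=LT_a^{-1}$. For fixed $L$, each derivative of $\beta_a$ is bounded uniformly in $a\in\mathcal B$. Substituting $t=T_a(y)$ and integrating the oscillating terms by parts, we get
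$$\int_0^1t^j\mathbf e(l\beta_a(t))\,dt=\int_0^1T_a(y)^jT_a'(y)\mathbf e(lLy)\,dy=\Phi(a)_{j,l}+O(1/L).$$
So the Riemann sums $\Psi(a)_{j,l}=\frac1N\sum_n(n/N)^j\mathbf e(l\beta_a(n/N))$ satisfy
$$\|\Psi(a)-\Phi(a)\|\le C/L+C_L/N\qquad(a\in\mathcal B),$$
with $C$ independent of $L$. Fix $L$ large. For all large $N$, the continuous map $a\mapsto a-\Phi^{-1}\Psi(a)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $a$, and there $\Psi(a)=0$. Take $\beta_N=\beta_a$. Then (6.1) holds, for negative $l$ by conjugation.

For $0\le y\le1$, the set of $t\in[0,1)$ at which $\beta_N(t)$ has fractional part in $[0,y)$ is a union of $L$ intervals. Their total length is
$$G(y)=\sum_{k=0}^{L-1}\Big[T_a\Big(\frac{k+y}L\Big)-T_a\Big(\frac kL\Big)\Big].$$
Since $L$ exceeds the degree of $a_l$, we have $G'(y)=1+2\operatorname{Re}\sum_l\alpha_l\mathbf e(-ly)$, where $\alpha_l=\int_0^1a_l$. Therefore
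$$\alpha_l=\int_0^1\mathbf e(ly)G'(y)\,dy=\int_0^1\mathbf e(l\beta_N(t))\,dt=O(1/N),$$
by (6.1) with $j=0$. So the number of $n$ for which $\beta_N(n/N)$ has fractional part in $[0,y)$ is $NG(y)+O(L)=Ny+O(1)$. Ranking these fractional parts in increasing order defines $p$. □

**Theorem 6.2.** *Let $d\ge2$, of either parity, and let $r\ge3$. For all large $N$ there is a unit-norm tight frame $\{e_n\}_{n=1}^N$ for $\mathbb R^d$ with the following properties.*

(a) *For every closing scheme of order $r$ with $P\mid N$, and every $x\in\Omega$, the terminal state is zero and the canonical reconstruction satisfies $\|x-\widetilde x_N\|\lesssim N^{-r}$.*

(b) *If $d$ is even, there is a permutation $p$ with $\max_n\|e_n-h(p(n)/N)\|\lesssim1/N$.*

*Proof.* We start from a $1$-periodic trigonometric polynomial $\Gamma:\mathbb R\to\mathbb R^d$ with
$$\|\Gamma(t)\|=1,\qquad\int_0^1\Gamma=0,\qquad\int_0^1\Gamma\Gamma^T=\frac1dI_d.$$
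For even $d$ take $\Gamma=h$. For odd $d$, choose $\alpha+\alpha'=1$ with $\alpha\alpha'=1/6$. Let the first three coordinates of $\Gamma$ be
$$\sqrt{3/d}\,\big(\alpha\cos2\pi t+\alpha'\cos6\pi t,\ \ \alpha\sin2\pi t-\alpha'\sin6\pi t,\ \ 2\sqrt{\alpha\alpha'}\sin4\pi t\big),$$
a curve of the type used in [8]. Let the other coordinates be $\sqrt{2/d}\,(\cos2\pi lt,\sin2\pi lt)$ for $4\le l\le(d+3)/2$. The three conditions follow by direct calculation.

Apply Lemma 6.1 with $D=2\deg\Gamma$, and set $e_n=\Gamma(\beta_N(n/N))$. These are unit vectors. By (6.1) with $j=0$, we have $\sum_ne_ne_n^T=\frac NdI_d$, so the frame is tight. Since $\Gamma$ has no constant term, (6.1) also gives $S_N^j=0$ for $1\le j\le r$.

Lemma 2.5(c) now gives $u_N=0$. The $r$th derivative of $\Gamma\circ\beta_N$ is bounded independently of $N$, so (2.2) proves (a). Part (b) follows from the last assertion of Lemma 6.1. □

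Some divisibility condition is necessary for a zero terminal state. At $x=0$ the output would be a spectral-null word of order $r$. The congruence in the proof of Lemma 2.5 then forces $N$ to be divisible by a power of two exceeding $r$, as in [18].

Earlier routes to high order accuracy are different. The methods of [16, 4, 6] replace the canonical dual. The tight frames of Bodmann, Paulsen and Abdulbaki [5] and of Krahmer, Saab and Ward [15] keep the canonical dual and work for every stable scheme, but they are not unit-norm. Wang [19] obtains order $r$ for Fourier sums when the terminal state is assumed to vanish or is transmitted separately. In Theorem 6.2 the frame itself forces that state to vanish. Frames with vanishing moments are studied for other purposes in [11].

## 7. Appendix: a one-bit closing scheme

Stable one-bit schemes of every order were first constructed by Daubechies and DeVore [7]. We do not know whether their schemes are closing. The scheme below is causal, but it works in blocks and so uses a clock. Its building blocks are the Thue–Morse words familiar from spectral-null coding [18].

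By a *word* we mean a sequence in $\{\pm\frac12\}$ whose length is a multiple of $2^r$. By the proof of Lemma 2.5, its moments $m_1,\dots,m_r$ are integers.

**Lemma 7.1.** *If $T\ge1$ and $p\in\mathbb Z^r$ satisfies $|p_j|\le T^j$ for all $j$, then some word $w$ of length $O(T)$ has $m_j(w)=p_j$ for $1\le j\le r$.*

*Proof.* To a word $w$ of length $\ell$ attach $W(z)=\sum_nw_nz^{\ell+1-n}$. Then $W(1/(1-y))=\sum_jm_j(w)y^{j-1}$. Say that $w$ has *type* $(j,b)$ if $m_1=\dots=m_{j-1}=0$ and $m_j=b$. Equivalently,
$$W(z)\equiv b(z-1)^{j-1}\pmod{(z-1)^j}.$$
Prepending a word of type $(j,b)$ to another word adds $b$ to $m_j$ and leaves the lower moments unchanged. Repeating each letter $k$ times turns type $(j,b)$ into type $(j,k^jb)$. The Thue–Morse word $\mathsf t$, with polynomial $\frac z2\prod_{i=0}^{r-1}(1-z^{2^i})$, has $m_1=\dots=m_r=0$.

For $A\in\{2^r,2^r+1\}$, the polynomial $z\prod_{i=1}^{j-1}(z^{A^i}-1)$ has nonzero coefficients $\pm1$, at exponents at least $2^r$ apart. Add it to the polynomial of a concatenation of copies of $\pm\mathsf t$. Each copy is affected at most once, so the signs can be chosen to make every addition reverse a letter. The result is a word of type $(j,A^{j(j-1)/2})$.

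The two values $A^{j(j-1)/2}$ are coprime. So a concatenation of these words and their negatives has type $(j,1)$. Expanding $|b|$ in base $2^j$ and repeating letters, we obtain for every integer $b$ a word of type $(j,b)$ and length $O(|b|^{1/j})$.

Finally, start from the empty word. For $j=1,\dots,r$ in turn, prepend a word that corrects $m_j$ to $p_j$. At each stage the current word has length $O(T)$. So the correction is $O(T^j)$ and requires length $O(T)$. □

**Theorem 7.2.** *For every $r$ there is a causal closing scheme of order $r$ with alphabet $\{\pm\frac12\}$ and some range $R=R(r)>0$.*

*Proof.* Let $P$ be a large multiple of $2^r$, and let $R=1/(4P^r)$. Suppose that at the start of a block of length $P$ the state satisfies $\|u\|_\infty\le3/4$. By (2.1), its $j$th coordinate at the end of the block is
$$u'_j+m_j(\text{block input})-m_j(\text{block output}),$$
where $u'_j=O(P^{j-1})$ depends only on $u$.

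Let $p$ be an integer vector nearest to $u'$. Then $|p_j|\le T^j$ with $T=O(P^{1-1/r})$. For large $P$, Lemma 7.1 gives a word of length at most $P$ with moments $p$. Pad it on the left with copies of $\mathsf t$ to length $P$, and use it as the output of the block, truncated if the input ends earlier.

The new state has sup norm at most $\frac12+RP^r=\frac34$. By induction this bound holds at all multiples of $P$, and the intermediate states are bounded as well. So the scheme is stable, and it is closing with $\eta=1/8$. □
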